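\documentclass[onecolumn,amsmath,amssymb,aps,prl,longbibliography]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\llangle}{\langle\!\langle}
\newcommand{\rrangle}{\rangle\!\rangle}
\newcommand{\me}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\src}{\operatorname{s}}
\newcommand{\tgt}{\operatorname{t}}
\newcommand{\Nt}{N_{\rm tasks}}
\newcommand{\Nd}{N_{\rm data}}

\begin{document}
\title{Dimension-free thermodynamic limits to stochastic classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stochastic physical computer is programmed by tuning the rates of its transitions.
The known thermodynamic bound on the number of classification tasks that a Markov jump device can solve grows exponentially with the number of control parameters.
We prove a bound that, at a fixed control range, is independent of this number and polynomial in the number of inputs.
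It depends instead on how many combinations of controls act on a single transition, and it needs the output variance and entropy production only at the settings that solve the tasks.
For Arrhenius control at a fixed range and signal-to-noise ratio, dissipation must grow at least linearly with the number of inputs that can be labeled arbitrarily.
An exactly solvable array of two-level units attains our bounds on this capacity and on the logarithm of the task count up to universal factors, provided that the margin is at most the allowed output noise and the control range is not too small.
\end{abstract}

\maketitle

\textit{Introduction---}Physical learning machines have many adjustable parts.
A physical neural network is trained through a large set of control signals~\cite{wright}, and a metabolic circuit can be reprogrammed through the level of each enzyme~\cite{pandi}.
A single microscopic transition, however, usually feels few of these controls: a reaction has its own catalyst, and a tunnel barrier responds to one weighted sum of gate voltages.
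Can such a device acquire ever more functions by gaining controls, or must it also dissipate more?

Stochastic thermodynamics has related dissipation to the efficiency of learning~\cite{goldt} and to the error of a given computation~\cite{hasegawa,chen}.
The classifications available to a steady state are also restricted by the way inputs enter the rates~\cite{floyd}.
The closest work to ours is by Aslyamov and Esposito~\cite{AE}.
For a Markov jump device with $N_p$ kinetic controls, they bounded the number of attainable tasks by
\begin{align}
 \Nt\le(1+\kappa_{\rm AE})^{N_p},\qquad
 \kappa_{\rm AE}\equiv\frac{\Delta\theta\,U_B}{\sqrt2\,\gamma}
 \sqrt{\llangle\mathcal Q\rrangle_{\max}\Sigma_{\max}}\,,
 \label{eq:AE}
\end{align}
and showed that $\kappa_{\rm AE}<1$ leaves at most one task.
Here $\Delta\theta$ is the control range, $U_B$ the barrier sensitivity, and $\gamma$ the output margin.
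The output variance $\llangle\mathcal Q\rrangle$ and the entropy production $\Sigma$ are maximized over the inputs and a convex control domain.
Once $\kappa_{\rm AE}\ge1$, Eq.~\eqref{eq:AE} allows every labeling of arbitrarily many inputs at no further dissipation, as long as $N_p$ is large.

Equation~\eqref{eq:AE} rests on fluctuation-response inequalities~\cite{dechant,ptaszynski,kwon}, in a finite-time form derived from exact identities~\cite{dfrr} that have since been extended to general Markov processes~\cite{vu}.
These bound the slope of the mean output, and a bounded slope is compatible with exponentially many tasks.
Beyond linear response, there are inequalities in terms of statistical divergences~\cite{dechant,falasco} and exact steady-state relations for a strong perturbation of one edge or state~\cite{bao}.
Our problem calls for a bound, in terms of dissipation, on the effect of changing all barriers at once by finite and unequal amounts.

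Learning theory suggests how to use such a bound.
The capacity of a linear classifier is limited by the squared ratio of radius to margin in any dimension~\cite{vapnik}.
Dimension-free margin bounds can be obtained by adding Gaussian noise to the weights~\cite{langford}, a method also used for neural networks~\cite{neyshabur}.
Capacities can further be bounded by viewing the trained parameters as a code from which any one label is recoverable~\cite{ambainis,aaronson}.
We borrow both ideas.

In this Letter, we show that entropy production and output variance determine how much noise in the controls a Markov jump classifier tolerates.
This gives a task-count bound that does not involve $N_p$, the number of states, or the observation time.
We extend it to controls that also change energies and forces, and we construct devices that attain the kinetic bounds up to universal factors.

\textit{Classifier with a thermodynamic budget---}We use the framework of Ref.~\cite{AE}.
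The device is a Markov jump process on a finite graph, observed for a time $T$.
A directed edge $e$ leads from $\src(e)$ to $\tgt(e)$, its reverse is $-e$, and parallel channels are allowed.
The rates are
\begin{align}
 W_{\pm e}(t;\bm\theta,\bm x)=\exp[-B_e(t;\bm\theta,\bm x)\pm S_e(t;\bm\theta,\bm x)/2]\,,
 \label{eq:rates}
\end{align}
where $\bm x$ is the input.
The setting $\bm\theta$ belongs to a set $\Theta\subset\mathbb R^{N_p}$, not necessarily convex, contained in a Euclidean ball of radius $\Delta\theta$.
The preparation $\bm p(0)$ does not depend on $\bm\theta$.
The control is \textit{kinetic} if the $S_e$ do not depend on $\bm\theta$ either.

The fluxes $j_e\equiv W_ep_{\src(e)}$ define the current $J_e\equiv j_e-j_{-e}$, the traffic $a_e\equiv j_e+j_{-e}$, and the affinity $f_e\equiv\ln(j_e/j_{-e})$.
With $k_B=1$, the entropy production and activity are
\begin{align}
 \Sigma\equiv\int_0^T\dd t\sum_{e>0}J_ef_e\,,\qquad
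 A\equiv\int_0^T\dd t\sum_{e>0}a_e\,,
\end{align}
where $e>0$ selects one orientation of each channel.
The output is the mean $q(\bm\theta,\bm x)$ of a state and net-current observable,
\begin{align}
 \mathcal Q\equiv g(n_T)+\int_0^To_{n_t}(t)\,\dd t+\sum_e\int_0^Tv_e(t)\,\dd\mathcal N_e\,,
 \qquad v_{-e}=-v_e\,.
 \label{eq:observable}
\end{align}
Here $n_t$ is the state, $\mathcal N_e$ counts jumps along $e$, and the weights are independent of $\bm\theta$.
All prescribed functions of time are bounded and measurable.

A task assigns labels $y^\mu=\pm1$ to fixed inputs $\bm x^1,\dots,\bm x^{\Nd}$.
Given a threshold $\eta$ and positive numbers $\gamma$, $V_*$, and $\Sigma_*$, a setting \textit{solves} the task if, at every input,
\begin{align}
 y^\mu[q(\bm\theta,\bm x^\mu)-\eta]\ge\gamma\,,\qquad
 \llangle\mathcal Q\rrangle\le V_*\,,\qquad \Sigma\le\Sigma_*\,.
 \label{eq:solve}
\end{align}
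We call the last two conditions the \textit{budgets}, and write $\Nt$ for the number of tasks solved by some setting.
The choice $V_*=\llangle\mathcal Q\rrangle_{\max}$, $\Sigma_*=\Sigma_{\max}$ gives the count in Eq.~\eqref{eq:AE}.
In general, Eq.~\eqref{eq:solve} asks nothing of settings that are never used.
The \textit{capacity} $C$ is the largest $\Nd$ for which some set of inputs has $\Nt=2^{\Nd}$.

We describe the wiring of the controls by
\begin{align}
 |B_e(t;\bm\theta,\bm x)-B_e(t;\bm\theta',\bm x)|
 \le U_B\,\|\Pi_e(t;\bm x)(\bm\theta-\bm\theta')\|_2\,,
 \label{eq:rank}
\end{align}
where each $\Pi_e(t;\bm x)$ is an orthogonal projector of rank at most $k$, with $1\le k\le N_p$.
We call $k$ the \textit{control rank}.
Every device considered in Ref.~\cite{AE} satisfies Eq.~\eqref{eq:rank} with $k=N_p$.
If each barrier depends on at most $k$ controls, or on $k$ linear combinations of them, the rank is at most $k$.
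In particular, $k=1$ for Arrhenius control, $B_e=B_e^0(t;\bm x)+\bm u_e(t;\bm x)\cdot\bm\theta$, which includes directly tuned barriers and logarithmic enzyme concentrations.

\textit{Main results for kinetic control---}The budgets and the margin enter through one barrier scale $\ell$, and the control range enters in units of this scale:
\begin{align}
 \ell\equiv\ln\left[1+\frac{\sqrt2\,\gamma}{\sqrt{\Sigma_*(V_*+\gamma^2)}}\right],\qquad
 \kappa\equiv\frac{\Delta\theta\,U_B}{\ell}\,.
 \label{eq:ell}
\end{align}
When the budgets equal the maxima in Eq.~\eqref{eq:AE}, the inequalities $2u/(2+u)\le\ln(1+u)\le u$ give
$\kappa_{\rm AE}\le\kappa\le\kappa_{\rm AE}\sqrt{1+\gamma^2/V_*}+\Delta\theta U_B/2$.
Thus $\kappa\simeq\kappa_{\rm AE}$ at small margins.

Our first result is that every device obeys
\begin{align}
 \ln\Nt\le\kappa^2\left[k+\frac32\max\left\{9,\ \ell,\ 2\ln\frac{4\Nd}{\kappa^2}\right\}\right],
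 \label{eq:tasks}
\end{align}
whatever the number of controls.
With $z_0\equiv\max\{3,\sqrt\ell\}$, its capacity obeys
\begin{align}
 C\le N_p\ln\left[1+\frac{\kappa^2(\sqrt k+z_0)^2}{N_p}\right]\le\kappa^2(\sqrt k+z_0)^2\,.
 \label{eq:capacity}
\end{align}
The capacity bound of Ref.~\cite{AE} is $N_p\log_2(1+\kappa_{\rm AE})$.
For $10^4$ Arrhenius controls with $\kappa\simeq\kappa_{\rm AE}=3$, it allows $2\times10^4$ inputs, whereas Eq.~\eqref{eq:capacity} allows about $144$.
If instead each control has its own fixed range, so that $\Delta\theta^2\propto N_p$, the bound at fixed $k$ drops from order $N_p\ln N_p$ to order $N_p$.

For $k=1$ and $\ell\le9$, Eq.~\eqref{eq:capacity} gives $C\le16\kappa^2$. Equivalently,
\begin{align}
 \Sigma_*\left(1+\frac{V_*}{\gamma^2}\right)
 \ge\frac{2}{\bigl(\me^{4\Delta\theta U_B/\sqrt C}-1\bigr)^2}
 \simeq\frac{C}{8(\Delta\theta\,U_B)^2}\,,
 \label{eq:cost}
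\end{align}
where the last form applies for $C\gg(\Delta\theta U_B)^2$.
At a fixed range and signal-to-noise ratio, the entropy budget of a \textit{single run} must therefore grow linearly with the number of freely programmable labels.

Our second result is a version of the two bounds of Ref.~\cite{AE} that needs the budgets only at the solving settings:
\begin{align}
 \Nt\le\left\lfloor(1+\kappa)^{N_p}\right\rfloor,\qquad
 \text{and}\qquad \kappa<1~~\text{implies}~~\Nt\le1\,.
 \label{eq:packing}
\end{align}

Our third result is that these bounds have the optimal order.
Suppose that $\gamma^2\le V_*$ and $\kappa\ge480$, and let $\asymp$ denote equality up to universal positive factors.
Over all devices with given $k$, $\Delta\theta$, $U_B$, $\gamma$, $V_*$, and $\Sigma_*$,
\begin{subequations}
\label{eq:optimal}
\begin{align}
 \sup C&\asymp N_p\ln\left[1+\frac{\kappa^2\min\{k+\ell,N_p\}}{N_p}\right],
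 \label{eq:optimal-C}\\
 \sup\ln\Nt&\asymp\min\left\{\Nd,\ \kappa^2\left[k+\ell+\ln_+\frac{\Nd}{\kappa^2}\right]\right\},
 \label{eq:optimal-N}
\end{align}
\end{subequations}
where $\ln_+\equiv\max\{\ln,0\}$.
In Eq.~\eqref{eq:optimal-C} $N_p$ is fixed, while in Eq.~\eqref{eq:optimal-N} $\Nd$ is fixed and $N_p$ is free.
The dependence of Eq.~\eqref{eq:tasks} on each of $k$, $\ell$, and $\Nd$ is thus necessary.
For $k=N_p$, Eq.~\eqref{eq:optimal-C} returns the scaling $N_p\ln\kappa$, so a dimension-free bound must refer to the wiring.

We first compare two settings with opposite outputs, and then turn this comparison into a count.
In these two steps we take $\bm p(0)$ strictly positive. End Matter~\ref{em:noise} removes this restriction from the results above.

\textit{Thermodynamics of two settings---}Fix an input and a setting.
Let $Q_n(t)$ be the expected part of $\mathcal Q$ collected after time $t$, including the terminal term, given $n_t=n$.
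Define $\varphi_e\equiv v_e+Q_{\tgt(e)}-Q_{\src(e)}=-\varphi_{-e}$.
The variance splits as~\cite{dfrr,AE,vu}
\begin{align}
 \llangle\mathcal Q\rrangle=V_0+\int_0^T\dd t\sum_{e>0}a_e\varphi_e^2\,,
 \label{eq:variance}
\end{align}
where $V_0$ is the variance of $Q_{n_0}(0)$.
Both dissipation and noise are thus distributed over channels and times.
We use these two distributions to measure the size of a bounded profile of barrier shifts $w_e(t)\ge0$:
\begin{align}
 \mathcal E_{\bm\theta}[w]\equiv\max\left\{
 \int_0^T\dd t\sum_{e>0}\frac{J_ef_e}{\Sigma_*}(\cosh w_e-1),\
 \int_0^T\dd t\sum_{e>0}\frac{a_e\varphi_e^2}{V_*}(\cosh w_e-1)\right\}.
 \label{eq:size}
\end{align}

Suppose that $\bm\theta$ and $\bm\theta'$ respect the budgets at this input and have $|q-q'|\ge2\gamma$.
Split their barrier difference in any way, so that $|B_e-B_e'|\le w_e+w_e'$ for all $e$ and $t$.
End Matter~\ref{em:separation} proves the \textit{separation bound}
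\begin{align}
 \max\{\mathcal E_{\bm\theta}[w],\ \mathcal E_{\bm\theta'}[w']\}\ge\cosh\ell-1\,.
 \label{eq:separation}
\end{align}
Each share of the difference is weighted by the dynamics at its own endpoint, and no intermediate setting appears.
Large shifts on channels that carry little dissipation and noise count for little.
These two properties allow us to average over random shifts below.

The constant choice $w_e=w_e'=U_B\|\bm\theta-\bm\theta'\|_2/2$ gives
\begin{align}
 \|\bm\theta-\bm\theta'\|_2\ge2\ell/U_B\,.
 \label{eq:distance}
\end{align}
For $\kappa<1$ this exceeds the diameter of $\Theta$.
In general, open balls of radius $\ell/U_B$ around solutions of different tasks are disjoint and lie in a ball of radius $\Delta\theta+\ell/U_B$.
Comparing volumes as in Ref.~\cite{AE} proves Eq.~\eqref{eq:packing}.

Equation~\eqref{eq:distance} also contains Eq.~\eqref{eq:AE}.
If the budgets hold throughout a convex $\Theta$, cut the segment from $\bm\theta$ to $\bm\theta'$ into $m$ equal pieces.
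The output changes by at least $2\gamma/m$ on one of them.
Applying Eq.~\eqref{eq:distance} to that piece and letting $m\to\infty$ replaces $\kappa$ by $\kappa_{\rm AE}$ in Eq.~\eqref{eq:packing}.

\textit{Information-theoretic arguments---}Select one solution for each solvable task, draw one of them uniformly at random, and form the noisy copy
\begin{align}
 \bm\vartheta=\bm\theta+\sigma\bm\xi\,,\qquad
 \sigma\equiv\frac{\ell}{U_B(\sqrt k+z)}\,,\qquad z\ge z_0\,,
 \label{eq:channel}
\end{align}
where $\bm\xi$ is an independent standard Gaussian vector in $\mathbb R^{N_p}$.
The copy may lie far outside $\Theta$, but the device is never run there.

At a given input, we say that $\bm\vartheta$ \textit{matches} a selected setting $\bm\theta$ if the profile $w_e=U_B\|\Pi_e(\bm\vartheta-\bm\theta)\|_2$ satisfies $\mathcal E_{\bm\theta}[w]<\cosh\ell-1$.
By Eq.~\eqref{eq:rank} and the triangle inequality, the profiles of any two settings obey $|B_e-B_e'|\le w_e+w_e'$.
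The separation bound then shows that $\bm\vartheta$ cannot match two settings with opposite labels.

Although the noise has length about $\sigma\sqrt{N_p}$, each barrier sees at most $k$ of its components.
End Matter~\ref{em:noise} shows that, at each input,
\begin{align}
 \Pr(\bm\vartheta\text{ does not match the setting drawn})\le\delta\equiv4\me^{-z^2/2}\,.
 \label{eq:tail}
\end{align}
We guess $y^\mu=+1$ if $\bm\vartheta$ matches, at $\bm x^\mu$, some selected setting with that label, and $y^\mu=-1$ otherwise.
The guess is correct whenever $\bm\vartheta$ matches the setting drawn.
Since $\delta<1/2$, Fano's inequality~\cite{cover} bounds the conditional entropy of each label by $h(\delta)\equiv-\delta\ln\delta-(1-\delta)\ln(1-\delta)$.
The labels determine the selected setting, so $H(\bm\theta|\bm\vartheta)\le\Nd\,h(\delta)$.

Equation~\eqref{eq:channel} is also a set of $N_p$ Gaussian channels with total signal power at most $\Delta\theta^2$.
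Its mutual information therefore obeys $I(\bm\theta;\bm\vartheta)\le\frac12N_p\ln[1+\Delta\theta^2/(N_p\sigma^2)]$~\cite{cover}.
Adding the two contributions to $H(\bm\theta)=\ln\Nt$, we obtain, for every $z\ge z_0$,
\begin{align}
 \ln\Nt\le\frac{N_p}2\ln\left[1+\frac{\kappa^2(\sqrt k+z)^2}{N_p}\right]+\Nd\,h\bigl(4\me^{-z^2/2}\bigr)\,.
 \label{eq:master}
\end{align}

For Eq.~\eqref{eq:capacity}, set $z=z_0$ and $\Nt=2^{\Nd}$, and use $h(4\me^{-9/2})<0.19<\ln2-1/2$.
For Eq.~\eqref{eq:tasks}, let $z^2$ be the maximum appearing there.
The first term of Eq.~\eqref{eq:master} is at most $\kappa^2(k+z^2)$.
The second is at most $\kappa^2z^2/2$, because $\delta\le\kappa^2/\Nd$ and $h(\delta)\le\delta\ln(\me/\delta)\le\delta z^2/2$.

\textit{Extension to arbitrary control---}Now let the controls act on energies and forces as well.
Assume that $S_e$ obeys Eq.~\eqref{eq:rank} with the same projectors and a constant $U_S$, and add a budget $A\le A_*$ to Eq.~\eqref{eq:solve}.
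End Matter~\ref{em:arbitrary} shows that Eqs.~\eqref{eq:tasks}, \eqref{eq:capacity}, \eqref{eq:packing}, and \eqref{eq:master} remain valid if, in Eq.~\eqref{eq:ell}, we replace
\begin{align}
 U_B\to U\equiv2U_B+U_S\,,\qquad
 \Sigma_*\to\frac{2U_B^2\Sigma_*+4U_S^2A_*}{U^2}\,.
 \label{eq:arbitrary}
\end{align}
At small margins this gives $\kappa^2\simeq\Delta\theta^2V_*(U_B^2\Sigma_*+2U_S^2A_*)/\gamma^2$.
Up to a numerical factor, this is the combination of dissipation and activity in the general thermodynamic bound of Ref.~\cite{AE}, with the total variance in place of its dynamical part.

\textit{Application: an array of swept two-level units---}Consider $M$ independent units with states $0$ and $1$, such as quantum dots whose level is swept through the Fermi energy of a lead.
We set $T=1$ and give each unit the rates
\begin{align}
 W_{0\to1}=\lambda\,\pi(t)\,,\qquad W_{1\to0}=\lambda\,[1-\pi(t)]\,,\qquad
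 \pi(t)=\tfrac12+\alpha(2t-1)\,,
 \label{eq:array}
\end{align}
with $0<\alpha\le1/4$ and $p_1(0)=\pi(0)$.
Controls and inputs enter only through the relaxation rate $\lambda(\bm\theta,\bm x)$, so the control is kinetic.
The final occupation is
\begin{align}
 p_1(1)=\tfrac12+\alpha-2\alpha\,\phi(\lambda)\,,\qquad \phi(\lambda)\equiv(1-\me^{-\lambda})/\lambda\,.
 \label{eq:array-mean}
\end{align}
A fast unit follows the sweep and a slow unit stays frozen, and both dissipate little.
We read out an affine function of the fraction of occupied units.
For $\gamma^2\le V_*$, End Matter~\ref{em:optimal} chooses $M$ and $\alpha$ so that
\begin{align}
 y^\mu\ln\lambda(\bm\theta,\bm x^\mu)\ge L\equiv20\ell~~\text{for all }\mu
 \quad\text{implies Eq.~\eqref{eq:solve}}\,.
 \label{eq:array-solves}
\end{align}

The simplest wiring assigns one control to each input, $\ln\lambda=U_B\theta_\mu-L$, and has $k=1$.
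Raising $\theta_\mu$ from $0$ to $2L/U_B$ changes $y^\mu$ from $-1$ to $+1$.
A ball of radius $\Delta\theta$ allows this for any $m=\lfloor(\kappa/40)^2\rfloor$ of the inputs.
For $\Nd\ge\kappa^2$, we find
\begin{align}
 \ln\Nt\ge\ln\binom{\Nd}{m}\ge\left\lfloor\frac{\kappa^2}{1600}\right\rfloor\ln\frac{\Nd}{\kappa^2}\,,
 \label{eq:sparse}
\end{align}
which matches the logarithmic term in Eq.~\eqref{eq:tasks}.
The term $\kappa^2k$ is matched by barriers that each read a block of $k$ controls.
The term $\kappa^2\ell$, which matters at very low dissipation, is matched by parallel Arrhenius channels.
End Matter~\ref{em:optimal} gives both wirings and completes the proof of Eq.~\eqref{eq:optimal}.
For $\ell\le1/20$, the array respects the budgets at every setting, so the lower bounds then hold under the uniform assumptions of Ref.~\cite{AE} as well.

\textit{Conclusions---}Within a fixed control range, adding controls cannot increase the capacity of a stochastic classifier indefinitely unless each transition is wired to more of them.
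The limit is set by the dissipation and noise at the settings in use.
For kinetic control, we have determined it up to universal factors.
The upper bounds hold for all margins and ranges, although Eq.~\eqref{eq:AE} can be numerically smaller when there are few controls.
Optimality is established only for $\gamma^2\le V_*$ and $\kappa\ge480$, with constants that we have not optimized.
Our optimal devices use a time-dependent protocol, and we leave open the best capacity for time-independent rates.

\section*{End Matter}
\appendix
\setcounter{secnumdepth}{2}

\section{Separation bound from an auxiliary process}
\label{em:separation}

Since $|B_e-B_e'|\le w_e+w_e'$, the barriers $\hat B_e\equiv(w_e'B_e+w_eB_e')/(w_e+w_e')$ lie within $w_e$ of $B_e$ and within $w_e'$ of $B_e'$.
Where $w_e+w_e'=0$, we put $\hat B_e=B_e$.
Let $\hat P$ be the law of the trajectories, with channels resolved, for barriers $\hat B_e$ and the common $S_e$ and $\bm p(0)$.
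We know nothing about the variance or dissipation under $\hat P$.
For each endpoint, we will construct a process that is close to $\hat P$, has the mean output of that endpoint, and has a controlled variance.

\textit{Auxiliary process---}Work at $\bm\theta$, and write $b_e\equiv\hat B_e-B_e$ and $r_e=r_{-e}\equiv\me^{-b_e}$.
Define
\begin{align}
 \tilde a_e\equiv\sqrt{J_e^2+r_e^2(a_e^2-J_e^2)}\,,\qquad
 \tilde j_{\pm e}\equiv\frac{\tilde a_e\pm J_e}2\,,\qquad
 \tilde W_e\equiv\frac{\tilde j_e}{p_{\src(e)}}\,.
 \label{em:eq:aux}
\end{align}
These rates are positive and bounded, because $\bm p(t)$ is bounded away from zero on $[0,T]$.
The currents are unchanged, so $\bm p(t)$ also solves the master equation with rates $\tilde W_e$.
The resulting law $\tilde P$ has the same occupations and currents as the device at $\bm\theta$, and hence $\E_{\tilde P}\mathcal Q=q$.
Moreover, $\tilde a_e$ lies between $a_e$ and $r_ea_e$, so
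\begin{align}
 |\ln(\tilde a_e/a_e)|\le|b_e|\le w_e\,.
 \label{em:eq:traffic}
\end{align}

\textit{Relative entropy---}This step is the parabolic bound on current fluctuations of Refs.~\cite{gingrich,horowitz}, applied to the barriers $\hat B_e$. We include its proof.
Let $\mathcal D(x\|y)\equiv x\ln(x/y)-x+y$.
The relative entropy of two jump processes with the same preparation is
\begin{align}
 D(\tilde P\|\hat P)=\int_0^T\dd t\sum_e\mathcal D(\tilde j_e\|\hat W_ep_{\src(e)})\,,
 \label{em:eq:KL-def}
\end{align}
and here $\hat W_ep_{\src(e)}=r_ej_e$.
Consider one channel and drop its index.
Since $\tilde j_+\tilde j_-=r^2j_+j_-$, we have $\tilde j_\pm=rj_\pm\me^{\pm u}$ for some real $u$.
The channel contributes
\begin{align}
 \Psi=uJ-2r\sqrt{j_+j_-}\,[\cosh(f/2+u)-\cosh(f/2)]\,.
\end{align}
If $f=0$, then $u=0$ and $\Psi=0$.
Otherwise, convexity of $y\mapsto\cosh\sqrt y$ shows that the bracket is at least $u(u+f)\sinh(f/2)/f$.
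Using $J=2\sqrt{j_+j_-}\sinh(f/2)$ and maximizing over $u$, we get
\begin{align}
 \Psi\le\frac Jf\left[(1-r)fu-ru^2\right]\le Jf\,\frac{(1-r)^2}{4r}=\frac{Jf}2(\cosh b-1)\,.
 \label{em:eq:Psi}
\end{align}
Therefore
\begin{align}
 D(\tilde P\|\hat P)\le\frac12\int_0^T\dd t\sum_{e>0}J_ef_e(\cosh w_e-1)\,.
 \label{em:eq:KL}
\end{align}

\textit{Variance---}Changing the traffic changes the temporal correlations, so the variance of $\mathcal Q$ under $\tilde P$ needs its own estimate.
We use forward and backward martingales, following the idea of Lyons and Zheng~\cite{lyons}.
The conditional means at $\bm\theta$ obey $-\partial_tQ_n=o_n+\sum_{e:\src(e)=n}W_e\varphi_e$ with $Q_n(T)=g(n)$.
Put $\chi_n(t)\equiv\mathbf1_{\{n_t=n\}}/p_n(t)$.
Integrating $\dd Q_{n_t}(t)$ along any trajectory gives
\begin{align}
 \mathcal Q=Q_{n_0}(0)+\sum_e\int_0^T\varphi_e\,(\dd\mathcal N_e-j_e\chi_{\src(e)}\dd t)\,.
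 \label{em:eq:path}
\end{align}
Under the original dynamics the last term is a martingale, which yields Eq.~\eqref{eq:variance}.

For bounded deterministic weights $\psi_{-e}(t)=-\psi_e(t)$, define
\begin{align}
 \mathcal M^+[\psi]\equiv\sum_e\int_0^T\psi_e(\dd\mathcal N_e-\tilde j_e\chi_{\src(e)}\dd t)\,,\qquad
 \mathcal M^-[\psi]\equiv\sum_e\int_0^T\psi_e(\dd\mathcal N_e-\tilde j_e\chi_{\tgt(e)}\dd t)\,.
\end{align}
Under $\tilde P$, the first is a sum of compensated jumps and is uncorrelated with any function of $n_0$.
Read backward in time, $\tilde P$ is a Markov jump process that undoes a jump $e$ at rate $\tilde j_e/p_{\tgt(e)}$ from the state $\tgt(e)$.
The second expression is the sum of compensated jumps of that reversed process.
By the isometry for compensated jumps, both have mean zero and
\begin{align}
 \E_{\tilde P}\,\mathcal M^\pm[\psi]^2=\int_0^T\dd t\sum_{e>0}\tilde a_e\psi_e^2\,.
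 \label{em:eq:isometry}
\end{align}
Pairing $e$ with $-e$, and using $\tilde j_{\pm e}-j_{\pm e}=(\tilde a_e-a_e)/2$ in Eq.~\eqref{em:eq:path}, we find
\begin{subequations}
\begin{align}
 \mathcal M^-[\psi]-\mathcal M^+[\psi]
 &=\int_0^T\dd t\sum_{e>0}\tilde a_e\psi_e\,(\chi_{\src(e)}-\chi_{\tgt(e)})\,,\\
 \mathcal Q-Q_{n_0}(0)-\mathcal M^+[\varphi]
 &=\int_0^T\dd t\sum_{e>0}\frac{\tilde a_e-a_e}2\,\varphi_e\,(\chi_{\src(e)}-\chi_{\tgt(e)})\,.
\end{align}
\end{subequations}
The right-hand sides agree for $\psi_e=\varphi_e(\tilde a_e-a_e)/(2\tilde a_e)$. With this choice,
\begin{align}
 \mathcal Q-q=\bigl\{Q_{n_0}(0)-q+\mathcal M^+[\varphi-\psi]\bigr\}+\mathcal M^-[\psi]\,.
 \label{em:eq:split}
\end{align}
Equation~\eqref{em:eq:traffic} gives
\begin{align}
 \tilde a_e\psi_e^2=a_e\varphi_e^2\frac{(\tilde a_e-a_e)^2}{4a_e\tilde a_e}\le a_e\varphi_e^2\sinh^2\frac{w_e}2\,,\qquad
 \tilde a_e(\varphi_e-\psi_e)^2=a_e\varphi_e^2+\tilde a_e\psi_e^2\,.
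\end{align}
We apply the triangle inequality in $L^2(\tilde P)$ to the two terms of Eq.~\eqref{em:eq:split}.
With Eqs.~\eqref{eq:variance} and \eqref{em:eq:isometry}, the result is
\begin{align}
 \sqrt{\E_{\tilde P}(\mathcal Q-q)^2}\le\sqrt{\llangle\mathcal Q\rrangle+Z}+\sqrt Z\,,\qquad
 Z\equiv\int_0^T\dd t\sum_{e>0}a_e\varphi_e^2\sinh^2\frac{w_e}2\,.
 \label{em:eq:variance}
\end{align}

\textit{Joining the endpoints---}Construct $\tilde P'$ from $\bm\theta'$ in the same way.
Define $w_0\ge0$ by setting the left-hand side of Eq.~\eqref{eq:separation} equal to $\cosh w_0-1$.
Then $Z\le V_*\sinh^2(w_0/2)$ at both endpoints.
By Eq.~\eqref{em:eq:variance}, the variance of $\mathcal Q$ under each of $\tilde P$ and $\tilde P'$ is at most $V_*[\cosh(w_0/2)+\sinh(w_0/2)]^2=V_*\me^{w_0}$.

Let $\bar P\equiv(\tilde P+\tilde P')/2$ and $\dd\tilde P/\dd\bar P\equiv1+\zeta$.
Equation~\eqref{em:eq:KL} implies
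\begin{align}
 \Sigma_*(\cosh w_0-1)&\ge D(\tilde P\|\hat P)+D(\tilde P'\|\hat P)\nonumber\\
 &=2D(\bar P\|\hat P)+\E_{\bar P}\bigl[(1+\zeta)\ln(1+\zeta)+(1-\zeta)\ln(1-\zeta)\bigr]
 \ge\E_{\bar P}\,\zeta^2\,.
\end{align}
The last quantity is the squared Le Cam distance, which bounds a difference of means~\cite{falasco}.
Indeed, with $\bar q=(q+q')/2$ and $\Delta=(q-q')/2$, we have $\Delta=\E_{\bar P}[\zeta(\mathcal Q-\bar q)]$ and $\E_{\bar P}(\mathcal Q-\bar q)^2\le V_*\me^{w_0}+\Delta^2$.
The Cauchy--Schwarz inequality and $|\Delta|\ge\gamma$ give
\begin{align}
 \Sigma_*(\cosh w_0-1)\ge\frac{\gamma^2}{V_*\me^{w_0}+\gamma^2}\ge\frac{\me^{-w_0}\gamma^2}{V_*+\gamma^2}\,.
\end{align}
Since $\me^{w_0}(\cosh w_0-1)=(\me^{w_0}-1)^2/2$, this means $w_0\ge\ell$, which proves Eq.~\eqref{eq:separation}.

\section{Gaussian noise and general preparations}
\label{em:noise}

\textit{Probability of a mismatch---}Condition on the setting drawn and fix an input.
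The profile is $w_e=\tau\|\Pi_e\bm\xi\|_2$, with $\tau\equiv\ell/(\sqrt k+z)$.
Each of the two weights in Eq.~\eqref{eq:size} is independent of $\bm\xi$ and has total mass at most one.
Complete it to a probability measure $\nu$ by placing the missing mass on an extra point where $w=0$.
It suffices to show that the event $\int\cosh w\,\dd\nu\ge\cosh\ell$ has probability at most $2\me^{-z^2/2}$.

Put $\beta\equiv z/\tau$. Since $z^2\ge\ell$, we have $\beta\ge1$.
Then $\cosh\beta w$ is an increasing convex function of $\cosh w$.
Indeed, its derivative $\beta\sinh(\beta w)/\sinh w$ is nondecreasing in $w$, because $w\coth w$ is increasing.
By Jensen's inequality, the event implies $\int\cosh(\beta w)\,\dd\nu\ge\cosh\beta\ell\ge\me^{\beta\ell}/2$.

Gaussian concentration states that $\E\,\me^{zF(\bm\xi)}\le\me^{z\E F+z^2/2}$ for every $1$-Lipschitz function $F$~\cite[Theorem~5.5]{boucheron}.
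We apply it to $F=\|\Pi_e\bm\xi\|_2$, for which $\E F\le\sqrt k$.
Markov's inequality now bounds the probability of the event by
\begin{align}
 2\me^{-\beta\ell}\int\E\,\me^{\beta w}\,\dd\nu
 \le2\me^{-z(\sqrt k+z)}\,\me^{z\sqrt k+z^2/2}=2\me^{-z^2/2}\,.
\end{align}
Adding the bounds for the two weights proves Eq.~\eqref{eq:tail}.

\textit{Preparations with empty states---}Replace $\bm p(0)$ by $(1-\epsilon)\bm p(0)+\epsilon\bm p_{\rm u}$, where $\bm p_{\rm u}$ is uniform.
The mean, variance, and activity are continuous in $\epsilon$.
The entropy production is convex in the preparation, because the fluxes are linear in it and $(x-y)\ln(x/y)$ is jointly convex.
Thus $\Sigma_\epsilon\le(1-\epsilon)\Sigma+\epsilon\Sigma_{\rm u}$, where $\Sigma_{\rm u}$ is finite.
The finitely many selected settings therefore still solve their tasks with a slightly smaller margin and slightly larger budgets, which converge to the original ones as $\epsilon\to0$.
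The corresponding scale satisfies $\ell_\epsilon\le\ell$ and $\ell_\epsilon\to\ell$.
Equations~\eqref{eq:distance} and \eqref{eq:master} pass to the limit, and all the counting bounds follow from them.

\section{Bounds for arbitrary control}
\label{em:arbitrary}

Take profiles with $w_e+w_e'\ge U\|\Pi_e(\bm\theta-\bm\theta')\|_2$, and interpolate both $B_e$ and $S_e$ as in End Matter~\ref{em:separation}.
Then $b_e\equiv\hat B_e-B_e$ and $c_e\equiv(\hat S_e-S_e)/2$ obey
\begin{align}
 |b_e|\le\frac{U_B}Uw_e\,,\qquad |c_e|\le\frac{U_S}{2U}w_e\,,\qquad |b_e|+|c_e|\le\frac{w_e}2\,,
\end{align}
and likewise at $\bm\theta'$.
We keep the auxiliary process \eqref{em:eq:aux}, so its mean and the estimate \eqref{em:eq:variance} are unchanged.
In Eq.~\eqref{em:eq:KL-def}, the second arguments become $r_ej_{\pm e}\me^{\pm c_e}$.

The identity $\mathcal D(x\|y)=\sup_u[ux-y(\me^u-1)]$, tested at $u=-c$, gives
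\begin{align}
 \mathcal D(x\|y\me^c)=\mathcal D(x\|y)-cx+y(\me^c-1)\le2\mathcal D(x\|y)+2y(\cosh c-1)\,.
\end{align}
By Eq.~\eqref{em:eq:Psi}, one channel then contributes at most $Jf(\cosh b-1)+2a\me^{|b|}(\cosh c-1)$.
Comparing power series shows that $\cosh b-1\le(U_B/U)^2(\cosh w-1)$, that $\cosh c-1\le\frac12c^2\cosh c$, and that $x^2\cosh x\le\cosh2x-1$.
Since $\me^{|b|}\le2\cosh b$, it follows that
\begin{align}
 \me^{|b|}(\cosh c-1)\le c^2\cosh(|b|+|c|)
 \le\frac{U_S^2}{U^2}\frac{w^2}4\cosh\frac w2\le\frac{U_S^2}{U^2}(\cosh w-1)\,.
\end{align}
Hence Eq.~\eqref{em:eq:KL} holds with $J_ef_e$ replaced by $(2U_B^2J_ef_e+4U_S^2a_e)/U^2$.
The total mass of this weight is at most the new budget in Eq.~\eqref{eq:arbitrary}.
With this weight and budget in Eq.~\eqref{eq:size}, and with $U$ in place of $U_B$ in the profiles and in $\sigma$, the rest of the derivation is unchanged.

\section{Optimal devices}
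\label{em:optimal}

\textit{Budgets of the array---}For the rates \eqref{eq:array}, $\pi(t)-p_1(t)=2\alpha(1-\me^{-\lambda t})/\lambda$.
This gives Eq.~\eqref{eq:array-mean} and $0\le\pi-p_1\le2\alpha\min\{1,1/\lambda\}$.
Both $\pi$ and $p_1$ stay in $[1/4,3/4]$, where $\ln[p/(1-p)]$ has slope at most $16/3$.
Therefore
\begin{align}
 \Sigma=M\int_0^1\dd t\,\lambda(\pi-p_1)\ln\frac{\pi(1-p_1)}{p_1(1-\pi)}
 \le\frac{64}3M\alpha^2\me^{-|\ln\lambda|}\,.
 \label{em:eq:array-entropy}
\end{align}
Splitting $\lambda$ among parallel channels with the same $\pi(t)$ changes neither the occupations nor $\Sigma$.

The function $\phi(\lambda)=\int_0^1\me^{-\lambda u}\dd u$ is decreasing and convex, with $|\phi'(1)|=1-2/\me>1/4$. Hence
\begin{align}
 G\equiv\phi(\me^{-L})-\phi(\me^L)\ge\phi(\me^{-L})-\phi(1)\ge(1-\me^{-L})/4\,.
\end{align}
Let $\bar n$ be the final fraction of occupied units, and let $\bar p$ be the average of Eq.~\eqref{eq:array-mean} at $\lambda=\me^{\pm L}$.
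We choose
\begin{align}
 \mathcal Q=\eta+\frac{\gamma(\bar n-\bar p)}{\alpha G}\,,\qquad M\alpha^2=\frac{\gamma^2}{4V_*G^2}\,,
\end{align}
with $M$ large enough that $\alpha\le1/4$.
The margin is met when $y^\mu\ln\lambda\ge L$.
The variance of $\bar n$ is at most $1/(4M)$, so $\llangle\mathcal Q\rrangle\le V_*$ for every $\lambda$.
For $\gamma^2\le V_*$, Eq.~\eqref{eq:ell} gives $\gamma^2/V_*\le\Sigma_*(\me^\ell-1)^2$, and Eq.~\eqref{em:eq:array-entropy} becomes
\begin{align}
 \frac\Sigma{\Sigma_*}\le\frac{256}3\,\frac{(\me^\ell-1)^2}{(1-\me^{-L})^2}\,\me^{-|\ln\lambda|}\,.
\end{align}
This is below one for $|\ln\lambda|\ge L$, since $\me^{L/2}(1-\me^{-L})\ge\me^{10\ell}-1\ge10(\me^\ell-1)$.
Equation~\eqref{eq:array-solves} follows.
For $\ell\le1/20$, we have $1-\me^{-L}\ge12\ell\ge10(\me^\ell-1)$, so the ratio is below one for every $\lambda$.

\textit{Storing labels in one block---}Let $d\equiv\min\{N_p,\max\{k,\lfloor\ell\rfloor\}\}$, so that $d\ge\frac13\min\{k+\ell,N_p\}$.
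Fix an integer $s\ge1$ and the radius $\rho\equiv3\cdot8^sL/U_B$.
We show that a block $\bm\theta_{\rm b}$ of $d$ controls with $\|\bm\theta_{\rm b}\|_2\le\rho$ can realize all labelings of at least $sd/2$ inputs.
We use the fact that a ball of radius $R$ in $\mathbb R^n$ contains at least $(R/\varepsilon)^n$ points with mutual distances at least $\varepsilon$.
This holds because balls of radius $\varepsilon$ around a maximal such set cover it.

Suppose first that $d=k$.
Since $\rho U_B/(4L)\ge2^s$, the ball contains points $\bm c_{\bm y}$, indexed by $\bm y\in\{\pm1\}^{sd}$, at mutual distances at least $4L/U_B$.
Take a smooth function $\Lambda$ with $\Lambda(\bm0)=L$ and $\|\nabla\Lambda\|_2\le U_B$, supported in the open ball of radius $2L/U_B$.
For input $i$, set
\begin{align}
 \ln\lambda=\sum_{\bm y}y_i\,\Lambda(\bm\theta_{\rm b}-\bm c_{\bm y})\,.
\end{align}
The supports are disjoint, so Eq.~\eqref{eq:rank} holds with rank $k$.
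At $\bm\theta_{\rm b}=\bm c_{\bm y}$ we have $\ln\lambda=y_iL$, as required.

Otherwise $2\le d\le\ell$.
Choose $R_s\equiv2^{s(d-1)}$ points at mutual distances at least $2^{-s}$ in the unit ball of $\mathbb R^{d-1}$, and lift them to the upper unit hemisphere of $\mathbb R^d$.
Lifting does not decrease distances.
We obtain unit vectors $\bm\omega_{\bm y}$, indexed by $\bm y\in\{\pm1\}^{s(d-1)}$, with $\bm\omega_{\bm y}\cdot\bm\omega_{\bm y'}\le1-4^{-s}/2$ for $\bm y\ne\bm y'$.
Give each unit one channel for each $\bm y$.
For input $i$, let $\lambda=\sum_{\bm y}\lambda_{\bm y}$, with
\begin{align}
 \lambda_{\bm y}=
 \begin{cases}
 \exp[L+U_B(\bm\omega_{\bm y}\cdot\bm\theta_{\rm b}-\rho)]\,,&y_i=+1\,,\\
 \me^{-L}/R_s\,,&y_i=-1\,.
 \end{cases}
\end{align}
All barriers are affine in the controls, with sensitivity at most $U_B$, so the rank is one.
Consider the setting $\bm\theta_{\rm b}=\rho\bm\omega_{\bm y}$.
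If $y_i=+1$, then $\lambda\ge\lambda_{\bm y}=\me^L$.
If $y_i=-1$, every channel of the first kind has rate at most $\exp(L-\frac32\,2^sL)$.
This is at most $\me^{-L}/R_s$, because $d-1\le L$ and $\frac32\,2^s\ge2+s\ln2$.
Hence $\lambda\le\me^{-L}$.
The block thus stores $s(d-1)\ge sd/2$ labels.

\textit{Combining blocks---}Let $\Theta$ be the ball of radius $\Delta\theta$ about the origin.
We use $m$ disjoint blocks, each read by its own group of inputs, which gives $C\ge msd/2$.
With $K\equiv(\kappa/480)^2\ge1$, the constraints are $md\le N_p$ and $m\rho^2\le\Delta\theta^2$, the latter being $64^{s-1}m\le K$.
They are met by
\begin{align}
 m=\min\{\lfloor K\rfloor,\lfloor N_p/d\rfloor\}\,,\qquad s=1+\lfloor\log_{64}(K/m)\rfloor\,.
\end{align}
If $K\le N_p/d$, then $m\ge K/2$ and $C\ge Kd/4$.
Otherwise $m\ge N_p/(2d)$ and $Kd/N_p<64^s$, so $C\ge N_ps/4$ and $\ln(1+Kd/N_p)\le5s$.
In both cases,
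\begin{align}
 C\ge\frac{N_p}{20}\ln\left(1+\frac{Kd}{N_p}\right).
\end{align}
Since $\ln(1+\varepsilon x)\ge\varepsilon\ln(1+x)$ for $0\le\varepsilon\le1$, this proves the lower bound in Eq.~\eqref{eq:optimal-C}.
For $k+\ell\le N_p$, the upper bound follows from Eq.~\eqref{eq:capacity} and $(\sqrt k+z_0)^2\le16(k+\ell)$.
For $k+\ell>N_p$, Eq.~\eqref{eq:packing} gives $C\le N_p\log_2(1+\kappa^2)$.

The upper bound in Eq.~\eqref{eq:optimal-N} follows from Eq.~\eqref{eq:tasks} and $\Nt\le2^{\Nd}$.
For the lower bound, take $N_p\ge\kappa^2(k+\ell)$, so that the capacity just constructed is at least of order $\kappa^2(k+\ell)$.
Discard inputs, or add inputs with constant $\lambda=\me^L$, until there are $\Nd$ of them.
Then $\ln\Nt$ is at least a universal multiple of $\min\{\Nd,\kappa^2(k+\ell)\}$.
The better of this device and the one in Eq.~\eqref{eq:sparse} attains Eq.~\eqref{eq:optimal-N}.

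\end{document}
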